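# How Restrictive Can Support-Based Optimality Conditions Be for the ℓ₂-ℓ₀ Problem?

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many candidate solutions of ℓ₀-regularized least squares can survive a support-based necessary optimality condition in the worst case. For an $M\times N$ matrix with $M\le N$, a generic instance has $V=\sum_{k<M}\binom Nk$ strict local minimizers that do not interpolate the data. We first construct instances in which $(1-o(1))V$ of them are partial support coordinate-wise optimal, as $M\to\infty$. We then consider the stronger requirement that every change of at most $r$ indices strictly increase the objective. For $r=1$, the largest number of survivors is exactly $\sum_{k\le M}\binom{N-1}{k}$. For fixed $r\ge2$ and $M>\lfloor r/2\rfloor$, it has order $VN^{-\lfloor r/2\rfloor}$. The extremal instances are weighted Fourier matrices whose local minimizers form error-correcting codes. Finally, for injective matrices with any fixed bound $\kappa>1$ on the condition number, the largest number is $2^NN^{-\lfloor r/2\rfloor-1/2+o(1)}$ for every fixed $r\ge1$.

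**Keywords** ℓ₀-regularized least squares · Optimality conditions · Local search · Constant-weight codes · Condition number

## 1 Introduction

Given $\mathbf A\in\mathbb R^{M\times N}$, $\mathbf y\in\mathbb R^M$ and $\lambda>0$, consider the minimization of

$$F_0(\mathbf x)=\tfrac12\|\mathbf A\mathbf x-\mathbf y\|^2+\lambda\|\mathbf x\|_0. \tag{1}$$

This function typically has a very large number of strict local minimizers. A necessary optimality condition is useful to the extent that it discards them. This paper studies how many it can be guaranteed to discard.

### 1.1 Optimality Conditions: A Brief Literature Review

Nikolova [15] described the local minimizers of (1). Stronger conditions compare a support with nearby ones. Beck and Hallak [2] test one selected insertion, deletion and swap. The single best replacement (SBR) algorithm [19] tests all insertions and deletions, and larger neighbourhoods are used in [13,21]. For continuous relaxations, separation and uniqueness results are available under restricted isometry or related hypotheses [5,16].

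Soubies, Blanc-Féraud and Aubert [18] arranged several conditions into a hierarchy and counted the survivors numerically for $5\times10$ matrices. They identified the survivors for very small and very large $\lambda$, and left intermediate values open [18, Section 5.2]. They also pointed to a trade-off between the restrictiveness of a condition and the number of supports it tests [18, Section 7]. We address both questions in the worst case.

### 1.2 Counting Local Optima

Cover and Van Campenhout [6] showed that feature subsets can be ordered very irregularly in Gaussian classification. The closest counting results that we know concern quadratic functions on $\{0,1\}^N$. Spink [20] proved that these have at most $\binom N{\lfloor N/2\rfloor}$ strict local minima. Hastings [12] proved this bound up to a polylogarithmic factor, and constructed quadratics with many minima that resist several simultaneous flips.

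As a function of the support, the least-squares residual is a ratio of determinants, so these upper bounds do not apply to it. We show that Spink's bound fails for (1), and that a bounded condition number restores it up to a factor $N^{o(1)}$.

### 1.3 Contributions and Roadmap

- For large $M$, the three conditions compared in [18] can all retain almost every non-interpolating strict local minimizer (Section 3).
- We find the largest number of survivors of the radius-$r$ test, exactly for $r=1$ and up to constants for fixed $r\ge2$. We also treat arbitrary data-independent neighbourhoods (Section 4).
- For injective matrices with bounded condition number, we find the sharp exponent for every fixed radius (Section 5).

**Table 1:** Worst-case number of survivors, with $r$ fixed and $t=\lfloor r/2\rfloor$.

| Condition | Setting | Survivors | Result |
|---|---|---|---|
| Partial support CW, non-interpolating | $N\ge M\to\infty$ | $(1-o(1))V$ | Theorem 1 |
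| Strict, radius 1 | $M\le N$ | $\sum_{k\le M}\binom{N-1}k$ | Theorem 3 |
| Strict, radius $r\ge2$ | $t<M\le N$ | $\Theta(VN^{-t})$ | Theorem 4 |
| Strict, radius $r\ge1$ | $\mathrm{cond}(\mathbf A^T\mathbf A)\le\kappa$, fixed $\kappa>1$ | $2^NN^{-t-1/2+o(1)}$ | Theorem 6 |

### 1.4 Notations

A support is a subset $\omega$ of $\mathbb I_N=\{1,\dots,N\}$, with size $\#\omega$ and complement $\bar\omega$. The distance between two supports is $\#(\omega\triangle\omega')$, and $\omega\triangle j$ means $\omega\triangle\{j\}$. The columns of $\mathbf A$ are $\mathbf a_i$, and $\mathbf A_\omega$ collects those indexed by $\omega$. Except in Section 5 and Appendix E, we assume $1\le M\le N$. We set

$$V=\sum_{k=0}^{M-1}\binom Nk,\qquad \mathcal K=\{0\le k<M:\ k\equiv M-1 \bmod 2\}.$$

Pascal's rule gives

$$\sum_{k\in\mathcal K}\binom Nk=\sum_{k<M}\binom{N-1}k\ge V/2. \tag{2}$$

## 2 Support-Based Conditions: Definitions and Known Relationships

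The value of a support is

$$f(\omega)=\tfrac12\,\mathrm{dist}(\mathbf y,\mathrm{Im}\,\mathbf A_\omega)^2+\lambda\,\#\omega .$$

The strict local minimizers of $F_0$ are the least-squares solutions on linearly independent sets of columns [15].

The matrix $\mathbf A$ has the unique representation property (URP) if any $M$ columns are independent. In that case, a support of size less than $M$ shares its span with no other support. Hence the following hold for all $\mathbf y$ outside finitely many proper algebraic sets:

- least-squares solutions on supports of size at most $M$ have no zero entry;
- $f(\omega)\ne f(\omega')$ whenever $\omega\neq\omega'$ and $\#\omega<M$;
- no support of size less than $M$ fits $\mathbf y$ exactly.

We call such an instance *generic*. It has exactly $V$ non-interpolating strict local minimizers, and $F_0$ agrees with $f$ at every strict local minimizer.

**Definition 1 (Partial support CW optimality [2,18])** Let $\mathbf x$ be a strict local minimizer of a generic instance, with support $\omega$ and $0<\#\omega<M$. Let $i_{\mathbf x}\in\omega$ minimize $|x_i|$, and let $j_{\mathbf x}\notin\omega$ maximize $|\langle\mathbf a_j,\mathbf A\mathbf x-\mathbf y\rangle|$. Then $\mathbf x$ is partial support coordinate-wise (CW) optimal if $f$ does not decrease when one deletes $i_{\mathbf x}$, inserts $j_{\mathbf x}$, or does both.

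Suppose that the columns have unit norm. By [18, Proposition 1 and Theorem 3], such a strict local minimizer of $F_0$ is a strict local minimizer of the CEL0 relaxation if and only if

$$|x_i|>\sqrt{2\lambda}\quad(i\in\omega),\qquad|\langle\mathbf a_j,\mathbf A\mathbf x-\mathbf y\rangle|<\sqrt{2\lambda}\quad(j\notin\omega). \tag{3}$$

It is then $L$-stationary for every $L\ge1$ [18, Theorem 4].

**Definition 2 (Isolated supports)** Let $r\ge1$. A support $\omega$ is *$r$-isolated* if $f(\omega)<f(\omega')$ whenever $0<\#(\omega\triangle\omega')\le r$. We write $n_r(M,N)$ for the largest number of $r$-isolated supports over all $(\mathbf A,\mathbf y,\lambda)$.

Radius 1 is the strict form of the SBR test, and radius 2 includes all swaps. For non-interpolating points of generic instances, strictness makes no difference.

An $r$-isolated support has independent columns and nonzero least-squares coefficients, since otherwise a deletion would lower $f$. It is therefore the support of a strict local minimizer of $F_0$. Two distinct $r$-isolated supports are at distance greater than $r$.

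## 3 Partial Tests Can Retain Almost Every Minimizer

Our first result shows that, for intermediate $\lambda$, none of the three conditions counted in [18] is guaranteed to remove a fixed proportion of the candidates. The proof is in Appendix B.

**Theorem 1** *For every $\eta>0$ there is $M_0$ with the following property. Whenever $N\ge M\ge M_0$, some generic instance with unit-norm columns has at least $(1-\eta)V$ non-interpolating strict local minimizers that are partial support CW optimal and satisfy (3).*

## 4 Quantifying Isolated Supports

### 4.1 Least Squares Can Compute Modular Sums

The lower bounds of this section all come from one construction, given in Appendix C.

**Theorem 2 (Cosine landscapes)** *Let $\theta_1,\dots,\theta_N$ and $(\varphi_k)_{k\in\mathcal K}$ be real numbers, and define*

$$f_*(\omega)=\begin{cases}M-\cos\Big(\sum_{i\in\omega}\theta_i-\varphi_{\#\omega}\Big)&\text{if }\#\omega\in\mathcal K,\\ \max\{M,\#\omega\}&\text{otherwise.}\end{cases}$$

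*For every $\varepsilon>0$, some generic instance with unit-norm columns and $\lambda=1$ satisfies $\max_\omega|f(\omega)-f_*(\omega)|<\varepsilon$.*

In particular, all strict inequalities between values of $f_*$ can be realized by $f$ simultaneously.

The proof combines two known phenomena. The first is the group law on a rational acnodal curve, which relates hyperplane sections to sums of angles and is used in the orchard problem [14]. The second is the separation of scales in the flat limit of a kernel [1]. It lets a single matrix use the group law at every size in $\mathcal K$.

### 4.2 Sharp Counts

**Theorem 3 (Insertions and deletions)** *For $1\le M\le N$,*
$$n_1(M,N)=\sum_{k=0}^M\binom{N-1}k .$$
*In particular, $n_1(N,N)=2^{N-1}$.*

*Proof.* A 1-isolated support has size at most $M$, and $\omega\mapsto\omega\setminus\{N\}$ is injective on such supports. This gives the upper bound.

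Conversely, apply Theorem 2 with $\theta_i=0$ and $\varphi_k=\pi$. If $\#\omega\le M$ and $\#\omega\equiv M\bmod2$, then $f_*(\omega)=M$, while $f_*=M+1$ at every neighbour. Pascal's rule shows that these supports attain the bound. □

**Theorem 4 (Radius $r$)** *Let $r\ge2$, $t=\lfloor r/2\rfloor$ and $t<M\le N$. Then*

$$\frac1{2^{t+1}(t+1)}\,\frac V{N^t}\ \le\ n_r(M,N)\ \le\ 2^t\,t!\,\frac V{N^t}+2t+1. \tag{4}$$

*Moreover, $n_r(M,N)\sim V/N$ if $r\in\{2,3\}$, $M\ge3$ and $M/N\to0$. The lower bounds are attained by generic instances with unit-norm columns.*

The proof is in Appendix D. Since $V\ge\binom Nt$, the two sides of (4) have the same order. A ball of radius $r$ contains $\Theta(N^r)$ supports, so the guaranteed reduction is at most of the order of the square root of its size. Passing from radius $2t$ to radius $2t+1$ gains only a constant factor.

*Remark 1* In a slightly larger instance, the same supports are far from optimal. Take $\mathbf c_0,\dots,\mathbf c_r\in\mathbb R^r$ with zero sum, any $r$ of them independent. Pad $\mathbf A$ and $\mathbf y$ with $r$ zero rows, and append the columns $(\delta\mathbf y,\mathbf c_l)$. As $\delta\to0$, adding $d\le r$ new columns to an old support $\omega$ gives the limiting value $f(\omega)+d$. Isolated supports therefore stay isolated for small $\delta>0$. Those built in Appendix D have value close to $M-1$, whereas the $r+1$ new columns together have value $r+1$.

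### 4.3 Arbitrary Neighbourhoods

**Theorem 5** *Assign to each support of size less than $M$ a list of at most $q\ge1$ other supports, independently of $(\mathbf A,\mathbf y,\lambda)$. Then, in some generic instance, at least $V/(8q)$ of these supports have a strictly smaller value than every support on their list.*

*Proof.* Draw all $\theta_i$ and $\varphi_k$ independently and uniformly from the $2q$ multiples of $\pi/q$ modulo $2\pi$. For $\#\omega\in\mathcal K$, the phases $\sum_{i\in\omega}\theta_i-\varphi_{\#\omega}$ are uniform. They are also pairwise independent. For different sizes this follows from the independence of the $\varphi_k$. For equal sizes, the difference of two phases is uniform and depends only on the $\theta_i$.

Thus $\omega$ has phase zero, and no support on its list does, with probability at least $\frac1{2q}(1-\frac q{2q})=\frac1{4q}$. Take expectations, then use (2) and Theorem 2. □

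The order $V/q$ is optimal for $q\le V$. Indeed, split the $V$ supports into $\lceil V/(q+1)\rceil$ groups of size at most $q+1$, and compare supports within each group.

## 5 Well-Conditioned Matrices

The matrices behind Theorem 2 are badly conditioned. We now measure how much this matters. Let $n_r^\kappa(N)$ be the largest number of $r$-isolated supports over all instances in which $\mathbf A$ is injective, has $N$ columns, and satisfies $\mathrm{cond}(\mathbf A^T\mathbf A)\le\kappa$.

**Theorem 6** *Let $r\ge1$, $t=\lfloor r/2\rfloor$, $\kappa>1$ and $\vartheta>0$. There are $c=c(r)>0$ and $C=C(r,\kappa,\vartheta)$ such that, for all $N$,*

$$c\,2^NN^{-t-1/2}\ \le\ n_r^\kappa(N)\ \le\ C\,2^NN^{-t-1/2+\vartheta}.$$

Theorems 3 and 4 give $n_r(N,N)=\Theta(2^NN^{-t})$. A bounded condition number thus gains a factor $N^{1/2+o(1)}$, and the exponent is the same for every $\kappa>1$.

The proof is in Appendix E. For the upper bound, we show that the decision to include a given column has sensitivity $O(\sqrt N)$ on average, when only flips of moderate amplitude are counted. A large family of isolated supports, on the other hand, forces many changes of decision near each of its members. Counting these changes at distance at least $t$ yields the additional factor $N^{-t}$. This last step is in the spirit of the argument of Sárközy and Szemerédi for subset sums [17].

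*Remark 2* Adding a ridge term $\frac\mu2\|\mathbf x\|^2$ to (1) amounts to stacking $\sqrt\mu\,\mathbf I$ under $\mathbf A$. The upper bound therefore holds for that problem with any number of rows, with $\kappa=1+\|\mathbf A\|^2/\mu$.

## 6 Discussion

*Partial versus Complete Tests* For large square matrices, the three selected tests of Definition 1 can retain almost all supports. Testing every insertion and deletion retains one half in the worst case. Radius 2 reduces the worst-case proportion to order $1/N$, and each further factor $N$ costs two units of radius.

*Scope* Our results concern the worst case and do not describe a given random ensemble. Theorem 6 does not cover underdetermined matrices that satisfy only a restricted isometry property. We have not determined whether its factor $N^\vartheta$ can be removed, nor the leading constant in (4) in general.

## Appendices

## A Preliminary Lemmas

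The first lemma is the code construction of Graham and Sloane [10].

**Lemma 1** *For $t\ge0$ there are integers $1\le P\le(2N)^t$ and $0\le h_1,\dots,h_N<P$ with the following property. Two distinct supports of equal size, with equal sums $\sum_{i\in\omega}h_i$ modulo $P$, are at distance at least $2t+2$. For $t=1$ one can take $P=N$.*

*Proof.* Take $P=1$ for $t=0$, and $h_i=i-1$ for $t=1$. For $t\ge2$, choose a prime $q\in[N,2N]$ and set $P=q^t-1$. By the Bose–Chowla theorem [4], there are $q$ residues modulo $P$ whose multisets of size $t$ have distinct sums. By padding, the same holds for each smaller size. Keep $N$ of these residues, and apply this property to $\omega\setminus\omega'$ and $\omega'\setminus\omega$. □

Let $s_j(\omega)=1$ if $j\notin\omega$, and $s_j(\omega)=-1$ otherwise. For a function $g$ of the support, put
$$\Delta_jg(\omega)=g(\omega\triangle j)-g(\omega),\qquad D_jg=-\tfrac12s_j\Delta_jg.$$
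The function $D_jg$ does not depend on coordinate $j$. Expectations are over a uniformly random subset of $\mathbb I_N$. The next inequality is a standard device for bounding average sensitivity; compare [8,11].

**Lemma 2** *If $|g|\le1$ and each $w_j$ is independent of coordinate $j$, then*
$$\Big(\mathbb E\sum_jw_jD_jg\Big)^2\le\mathbb E\sum_jw_j^2+\mathbb E\sum_{j\ne l}D_lw_j\,D_jw_l .$$

*Proof.* We have $\mathbb E[w_jD_jg]=\mathbb E[g\,s_jw_j]$. By Cauchy–Schwarz, the left side is at most $\mathbb E(\sum_js_jw_j)^2$. For $j\ne l$, we have $\mathbb E[s_js_lw_jw_l]=\mathbb E[D_lw_jD_jw_l]$. □

**Lemma 3 (Decoding)** *Give each support $\omega'$ a list $\Lambda(\omega')$ of at most $\ell$ indices. Let $\mathcal B$ be a family of supports. Suppose that each $\omega\in\mathcal B$ admits at least $D$ sets $T$ of size $m$ such that every nonempty $T'\subseteq T$ meets $\Lambda(\omega\triangle T')$. Then $\#\mathcal B\le2^N\ell^m/D$.*

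*Proof.* Starting from $\omega\triangle T$, one can return to $\omega$ in $m$ flips, each taken from the current list. The pair $(\omega,T)$ is thus determined by $\omega\triangle T$ and $m$ list positions. □

## B Proof of Theorem 1

### B.1 A Partition of the Columns

We use blocks as in the tribes function of Ben-Or and Linial [3]. Fix a large number $a$, and put
$$\nu=\frac{\min\{M,N/2\}}N,\quad \ell=\lceil a/\nu\rceil,\quad p_0=(1-\nu)^\ell,\quad b=\Big\lceil\frac1{\sqrt a\,p_0}\Big\rceil .$$
Then $4^{-a-1}\le p_0\le e^{-a}$. Hence $b$ is bounded, and $b\ell=O(1/\nu)=o(N)$ as $M\to\infty$. Choose disjoint blocks $I_1,\dots,I_b$ of size $\ell$, and let $I_0$ be the rest of $\mathbb I_N$.

Call a support of size less than $M$ *good* if it meets every block, meets some $I_\beta$ with $\beta\ge1$ exactly once, and contains at least two but not all elements of $I_0$.

Draw $\omega$ uniformly among the $V$ supports. Then $\#\omega/(\nu N)\to1$ in probability. The lower tail follows from $\binom N{k-1}/\binom Nk\le k/(\nu N)$ for $k\le\nu N$. The upper tail is empty if $M\le N/2$, and otherwise follows from Chebyshev's inequality.

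For $n$ draws from a two-colour urn of size $N$, sampling with and without replacement differ by $O(n/N)$ in total variation [7]. Also $b\ell\,|\#\omega/N-\nu|\to0$ in probability. So the trace of $\omega$ on $I_1\cup\dots\cup I_b$ is within $o(1)$ of independent sampling at rate $\nu$.

Under independent sampling, each of these blocks is missed with probability $p_0$, and is met exactly once with probability at least $ap_0$. The trace has bounded expected size, so the condition on $I_0$ holds with probability $1-o(1)$. Therefore
$$\mathbb P(\omega\text{ is not good})\le a^{-1/2}+e^{-a}+e^{-\sqrt a}+o(1).$$
This is below $\eta$ if $a$, and then $M$, are large enough.

### B.2 The Instance

Write $\mathbb R^M=\mathbb R^{b+1}\times\mathbb R^{M-b-1}$, with canonical basis $\mathbf e_0,\dots,\mathbf e_b$ in the first factor. Set
$$\mathbf a_i=(\mathbf e_\beta,\varepsilon_\beta\mathbf h_i)\quad(i\in I_\beta),\qquad\mathbf y=((2,\dots,2),\mathbf y'),\qquad\lambda=1,$$
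where $\varepsilon_0=\varepsilon$ and $\varepsilon_\beta=\varepsilon^2$ for $\beta\ge1$. The vectors $\mathbf h_i$ and the unit vector $\mathbf y'$ are in general position.

Let $\omega$ be good, with least-squares solution $\mathbf x$, and choose representatives $i_\beta\in\omega\cap I_\beta$. A basis of $\mathrm{Im}\,\mathbf A_\omega$ is formed by the $\mathbf a_{i_\beta}$ and the vectors $(\mathbf 0,\mathbf h_i-\mathbf h_{i_\beta})$ for the other $i\in\omega\cap I_\beta$. As $\varepsilon\to0$, it converges to an independent family. This has three consequences.

- If $i$ is the only element of $\omega$ in its block, then $x_i\to2$.
- Otherwise we may take $i\ne i_\beta$. Then $\varepsilon_\beta x_i$ is a coordinate of $\mathbf A\mathbf x$ in this basis. Its limit is nonzero by general position, so $|x_i|\to\infty$.
- For $j\in I_\beta\setminus\omega$,
$$\langle\mathbf a_j,\mathbf y-\mathbf A\mathbf x\rangle=\varepsilon_\beta\langle(\mathbf 0,\mathbf h_j-\mathbf h_{i_\beta}),\mathbf y-\mathbf A\mathbf x\rangle.$$
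The last inner product has a nonzero limit, by general position and $\#\omega<M$.

For small $\varepsilon$, it follows that (3) holds, that $i_{\mathbf x}$ is alone in a block other than $I_0$, and that $j_{\mathbf x}\in I_0$.

Now $f(\omega)\le\#\omega+\frac12+o(1)$. The insertion has value at least $\#\omega+1$. The deletion and the swap both empty a block, which contributes 2 to the residual term. Their values are thus also at least $\#\omega+1$.

Normalizing the columns rescales them by $1+o(1)$ and preserves these conclusions. All submatrices involved have full column rank, and all inequalities used are strict. They therefore survive a small perturbation to a generic instance with unit-norm columns. □

## C Proof of Theorem 2

After a small perturbation, the numbers $\alpha_i=\theta_i/2$ are distinct modulo $\pi$. Write $\mathbb R^M=\bigoplus_{k\in\mathcal K}E_k$, with $E_k=\mathbb R^2$ for $k\ge1$ and $E_0=\mathbb R$. For $\tau>0$, let the component of $\mathbf a_i$ in $E_k$ be
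$$e^{-\tau k^2}(\cos k\alpha_i,\ \sin k\alpha_i),$$
read as $1$ when $k=0$. All columns have the same norm, and normalizing them does not change $f$.

Let $\mathbf W$ act as $e^{-\tau k^2}$ on $E_k$. If $p$ is a trigonometric polynomial with frequencies in $\mathcal K$ and coefficient vector $\mathbf c(p)$, then

$$\langle\mathbf a_i,\mathbf W^{-1}\mathbf c(p)\rangle=p(\alpha_i). \tag{5}$$

The function $e^{\mathrm i(M-1)\alpha}p(\alpha)$ is a polynomial of degree at most $M-1$ in $e^{2\mathrm i\alpha}$. A nonzero $p$ thus has at most $M-1$ zeros modulo $\pi$, and (5) gives the URP. In particular, $f(\omega)=\#\omega$ for $\#\omega\ge M$.

Now let $\#\omega=s<M$, and put $p_\omega(\alpha)=\prod_{i\in\omega}\sin(\alpha-\alpha_i)$. For $s\ge1$, its term of highest frequency is
$$2^{1-s}\cos(s\alpha-\beta_\omega),\qquad\beta_\omega=\sum_{i\in\omega}(\alpha_i+\pi/2).$$
Consider the polynomials $p_\omega\cos((k-s)\alpha)$ and $p_\omega\sin((k-s)\alpha)$ for $k\in\mathcal K$ with $k>s$. If $s\in\mathcal K$, add $p_\omega$ itself. This gives $M-s$ polynomials. By (5), their vectors $\mathbf W^{-1}\mathbf c(p)$ are orthogonal to $\mathrm{Im}\,\mathbf A_\omega$.

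If $p$ has highest frequency $k$, then $e^{-\tau k^2}\mathbf W^{-1}\mathbf c(p)$ tends to the $E_k$-component of $\mathbf c(p)$ as $\tau\to\infty$. These limits are independent. They span the spaces $E_k$ with $k>s$ and, if $s\in\mathcal K$, the line through $(\cos\beta_\omega,\sin\beta_\omega)$ in $E_s$. For $s=0$ this line is $E_0$. Since $(\mathrm{Im}\,\mathbf A_\omega)^\perp$ has dimension $M-s$, its orthogonal projector converges to the projector onto this span.

Give $\mathbf y$ the components $2(-\sin\psi_k,\cos\psi_k)$ in $E_k$, where $\psi_k=(\varphi_k+k\pi)/2$. If $0\in\mathcal K$, give it the component $2\sin(\varphi_0/2)$ in $E_0$. Each plane $E_k$ with $k>s$ then contributes 2 to the limit of $f(\omega)$.

For $s\notin\mathcal K$, this limit is $s+(M-s)=M$. For $s\in\mathcal K$, it is
$$s+(M-1-s)+2\sin^2\Big(\tfrac12\sum_{i\in\omega}\theta_i-\tfrac12\varphi_s\Big)=f_*(\omega).$$
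Take $\tau$ large, and perturb $\mathbf y$ slightly to make the instance generic. □

## D Proof of Theorem 4

### D.1 Lower Bound

Take $P$ and $h_i$ from Lemma 1. Split $\mathcal K$ into its $t+1$ residue classes modulo $2t+2$, and let $\mathcal K'$ be one of them. For each $k\in\mathcal K'$, some residue $g_k$ is the sum modulo $P$ of at least $\binom Nk/P$ supports of size $k$. Let $\mathcal C$ be the union of these families. Its members are at mutual distance at least $2t+2>r$.

Apply Theorem 2 with $\theta_i=2\pi h_i/P$. Set $\varphi_k=2\pi g_k/P$ for $k\in\mathcal K'$, and $\varphi_k=\pi/P$ otherwise. Then $f_*=M-1$ on $\mathcal C$, and $f_*>M-1$ elsewhere. For small $\varepsilon$, every member of $\mathcal C$ is therefore $r$-isolated.

By (2), the best class $\mathcal K'$ gives $\#\mathcal C\ge V/(2(t+1)P)$, which is the lower bound in (4). For $t=1$, the class containing $M-1$ gives $\#\mathcal C\ge\binom N{M-1}/N$.

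### D.2 Upper Bound

An $r$-isolated support of size $M$ indexes a basis. All other columns must vanish, since a nonzero column could be swapped into the basis without changing $f$. So there is at most one such support.

If $k<t$ or $k>N-t$, any two supports of size $k$ are within distance $2t$. These sizes contribute at most $2t$ isolated supports in total.

For $t\le k\le N-t$, two isolated supports of size $k$ have no common subset of size $k-t$ and no common superset of size $k+t$. Counting these subsets and supersets bounds their number by
$$\binom Nk\Big/\binom{\max\{k,N-k\}+t}{t}\le\frac{2^tt!}{N^t}\binom Nk .$$
Summing over $k<M$ proves (4).

For $t=1$ the same estimate gives $n_r(M,N)\le V/(N-M+2)+3$. If $M\ge3$ and $M/N\to0$, then $V\sim\binom N{M-1}$ and $V/N\to\infty$. Hence $n_r(M,N)\sim V/N$. □

## E Proof of Theorem 6

### E.1 Lower Bound

With Lemma 1, put $H_i=(2t+2)P+h_i$ and $H(\omega)=\sum_{i\in\omega}H_i$. Distinct supports within distance $2t+1$ have different values of $H$. For equal sizes this is Lemma 1. For different sizes, the difference is at least $(2t+2)P-(2t+1)P$ in modulus.

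The standard deviation of $H$ is $O(P\sqrt N)$. By Chebyshev's inequality, some integer $g$ is the value of $H$ on at least $c\,2^NN^{-t-1/2}$ supports. Write
$$(H(\omega)-g)^2=g^2+\sum_{\{i,j\}\subseteq\omega}J_{ij}-\sum_{i\in\omega}d_i,$$
where $\mathbf J$ is symmetric with zero diagonal. Set $\mathbf A=(\mathbf I+\varepsilon\mathbf J)^{1/2}$, $\mathbf A^T\mathbf y=\mathbf 1+\varepsilon\mathbf d$ and $\lambda=\frac12$. Expanding the inverse of $\mathbf A_\omega^T\mathbf A_\omega$ gives
$$f(\omega)=\tfrac12\|\mathbf y\|^2+\varepsilon\big((H(\omega)-g)^2-g^2\big)+O(\varepsilon^2).$$
For small $\varepsilon>0$, the condition number is at most $\kappa$, and all supports with $H(\omega)=g$ are $r$-isolated.

### E.2 Setting for the Upper Bound

By rescaling, assume that $\lambda=\frac12$ and that $\mathbf G=\mathbf A^T\mathbf A$ has spectrum in $[1/\kappa,1]$. We may also assume that $\vartheta\le1$ and that $N$ is large. Fix
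$$p=32t+4,\qquad\eta=\frac\vartheta{2p+2},\qquad m=\Big\lceil\frac{t+2}\eta\Big\rceil,\qquad B=2\kappa\sqrt m .$$
Then $\eta\le1/10$ and $m\ge t+p$. Implicit constants depend only on $r,\kappa,\vartheta$. The number $\delta>0$ is a sufficiently small constant of the same kind.

For each support $\omega$, define the symmetric matrix
$$\mathbf Q=\begin{pmatrix}-\mathbf G_{\omega\omega}^{-1}&\mathbf G_{\omega\omega}^{-1}\mathbf G_{\omega\bar\omega}\\ \mathbf G_{\bar\omega\omega}\mathbf G_{\omega\omega}^{-1}&\mathbf G_{\bar\omega\bar\omega}-\mathbf G_{\bar\omega\omega}\mathbf G_{\omega\omega}^{-1}\mathbf G_{\omega\bar\omega}\end{pmatrix}.$$
Its diagonal blocks have spectra in $[-\kappa,-1]$ and $[1/\kappa,1]$, and $\|\mathbf Q\|=O(1)$. In particular,

$$\sum_jQ_{ij}^2=O(1)\quad\text{for every }i\text{ and }\omega. \tag{6}$$

Let $\mathbf x$ be the least-squares solution on $\omega$. Put $z_i=x_i$ for $i\in\omega$, and $z_i=\langle\mathbf a_i,\mathbf y-\mathbf A\mathbf x\rangle$ otherwise. Block inversion gives the sweep formulas [9] for passing to $\omega\triangle k$. For $i,j\ne k$, they read

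$$\begin{aligned}Q'_{ij}&=Q_{ij}-\frac{Q_{ik}Q_{kj}}{Q_{kk}},&Q'_{ik}&=\frac{Q_{ik}}{|Q_{kk}|},&Q'_{kk}&=-\frac1{Q_{kk}},\\ z_i'&=z_i-\frac{Q_{ik}z_k}{Q_{kk}},&z_k'&=\frac{z_k}{|Q_{kk}|}.\end{aligned} \tag{7}$$

Define
$$\zeta_i=\frac{z_i}{|Q_{ii}|^{1/2}},\qquad\rho_{ij}=\frac{Q_{ij}}{|Q_{ii}Q_{jj}|^{1/2}},\qquad u_i=\zeta_i^2-1,\qquad v_{ij}=\Delta_ju_i .$$
Neither $\zeta_i$ nor $u_i$ depends on coordinate $i$, and $\Delta_if=-\frac12s_iu_i$. At an isolated support, we thus have $u_i>0$ for $i\in\omega$ and $u_i<0$ for $i\notin\omega$.

By (7), flipping $j\neq i$ replaces $\zeta_i$ by $(\zeta_i-s_j\rho_{ij}\zeta_j)/(1-s_is_j\rho_{ij}^2)^{1/2}$. The quantity under the root lies in $[1/\kappa,\kappa]$. Hence

$$\Delta_j\zeta_i=-s_j\rho_{ij}\zeta_j+O\big(\rho_{ij}^2(|\zeta_i|+|\zeta_j|)\big). \tag{8}$$

### E.3 There Are Few Crossings

A *crossing* is a triple $(\omega,i,j)$ with $i\ne j$ such that $\frac1{2B}\le|\zeta_j(\omega)|\le2B$ and exactly one of $u_i(\omega)$, $u_i(\omega\triangle j)$ is positive.

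**Lemma 4** *There are $O(2^NN^{3/2})$ crossings.*

*Proof.* Fix $i$. All other indices in this proof differ from $i$. Put $\sigma_j=\mathrm{sign}\,Q_{ij}$, with $\mathrm{sign}\,0=0$. By (7), $\sigma_j$ does not depend on coordinate $j$.

*Step 1.* We claim that

$$D_l\sigma_j\,D_j\sigma_l=0\qquad(j\ne l). \tag{9}$$

Neither factor depends on coordinates $j$ and $l$, so we may assume $j,l\notin\omega$. If both factors are nonzero, (7) gives $Q_{ij}Q_{il}\neq0$ and
$$|Q_{ij}|\le|Q_{il}Q_{jl}|/Q_{ll},\qquad|Q_{il}|\le|Q_{ij}Q_{jl}|/Q_{jj}.$$
Multiplying yields $Q_{jj}Q_{ll}\le Q_{jl}^2$. This contradicts the positive definiteness of $\mathbf Q_{\bar\omega\bar\omega}$.

*Step 2.* Put $R_k=\sum_{j\ne k}|Q_{jk}|\,|D_j\sigma_k|$ and $R=\sum_k\mathbb ER_k$. We show that $R=O(N)$.

Fix $k$. Apply Lemma 2 with $g=\sigma_k$ and $w_j=\sigma_jQ_{kj}/|Q_{jj}|^{1/2}$ for $j\ne k$. By (7), $w_j$ does not depend on coordinate $j$, and $D_jQ_{ik}=Q_{ij}Q_{kj}/(2|Q_{jj}|)$. So a nonzero $D_j\sigma_k$ has the sign of $w_j$, and $\sum_jw_jD_jg\gtrsim R_k$.

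Again by (7), for $l\ne j,k$,
$$|D_lw_j|\lesssim|Q_{kl}Q_{jl}|+|Q_{kj}|Q_{jl}^2+|Q_{kj}|\,|D_l\sigma_j| .$$
Multiplying by the symmetric bound and using (9), we get
$$|D_lw_jD_jw_l|\lesssim(Q_{kj}^2+Q_{kl}^2)Q_{jl}^2+Q_{kl}^2|Q_{jl}||D_j\sigma_l|+Q_{kj}^2|Q_{jl}||D_l\sigma_j| .$$
Lemma 2 and (6) now give $(\mathbb ER_k)^2\lesssim1+\mathbb E\sum_lQ_{kl}^2R_l$. Sum over $k$, and use (6) and Cauchy–Schwarz. This gives $R^2/N\lesssim N+R$, so $R=O(N)$.

*Step 3.* Let $\psi$ be an odd Lipschitz function. On the positive axis, let it take values in $[0,1]$, equal 1 on $[\frac1{2B},2B]$, and vanish outside $[\frac1{4B},4B]$. Apply Lemma 2 with
$$g=\mathbb 1_{\{\zeta_i>1\}}-\mathbb 1_{\{\zeta_i<-1\}},\qquad w_j=\sigma_j\psi(\zeta_j).$$

Suppose that $|\rho_{ij}|\le\delta$, $\psi(\zeta_j)\ne0$ and $D_jg\ne0$. Then $\rho_{ij}\ne0$, and (8) forces $|\zeta_i|\le2$. The first term of (8) therefore dominates. Since $g$ is a nondecreasing function of $\zeta_i$, we get $w_jD_jg=|\psi(\zeta_j)D_jg|$. By (6), only $O(1)$ indices $j$ have $|\rho_{ij}|>\delta$. Thus

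$$\#\{j:(\omega,i,j)\text{ is a crossing}\}\le2\sum_jw_jD_jg+O(1). \tag{10}$$

We now bound the right side of Lemma 2. The squares contribute $O(N)$, and so do the pairs with $|\rho_{jl}|>\delta$.

Consider another pair with $D_lw_jD_jw_l\ne0$. Then $|\zeta_j|\le4B$ at $\omega$ or at $\omega\triangle l$, and symmetrically for $\zeta_l$. By (8),
$$|\zeta_j|+|\zeta_l|\le8B+O(\delta)(|\zeta_j|+|\zeta_l|),$$
so both are bounded. Hence $|D_lw_j|\lesssim|Q_{jl}|+|D_l\sigma_j|$, and symmetrically. With (9),
$$|D_lw_jD_jw_l|\lesssim Q_{jl}^2+|Q_{jl}|\big(|D_l\sigma_j|+|D_j\sigma_l|\big).$$
The expected sum of these terms is $O(N+R)=O(N)$. So the expectation of (10) is $O(\sqrt N)$. Summing over $i$ completes the proof. □

### E.4 Local Linearity

At a given support, call an index $j$ *tame* if $1/B\le|\zeta_j|\le B$. Call a set of indices *quiet* if its elements are tame and $|\rho_{jl}|\le\delta$ for all distinct $j,l$ in it. By (6), each index violates the latter bound with only $O(1)$ others. So, when a quiet set of bounded size is built one element at a time, each choice excludes only $O(1)$ tame indices.

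**Lemma 5** *Let $i\ne j$ lie outside $T$, where $\#T\le m$, and let $T\cup\{i,j\}$ be quiet at $\omega$. Then $\frac1{2B}\le|\zeta_j(\omega\triangle T)|\le2B$ and*
$$|v_{ij}(\omega\triangle T)-v_{ij}(\omega)|\le\frac1{2p}\max_{k\in T\cup\{j\}}|v_{ik}(\omega)| .$$

*Proof.* Let $\mu=\max_{k\in T\cup\{j\}}|\rho_{ik}(\omega)|$. Flip the elements of $T$ in turn, and let $l,l'$ range over the elements of $T\cup\{i,j\}$ not yet flipped. By (7) and induction, each flip changes $Q_{ll'}$ by $O(\delta^2)$ and $z_l$ by $O(\delta)$. It changes $Q_{il}$, for $l\ne i$, by $O(\delta\mu)$. These constants do not depend on $\delta$, which proves the first claim.

By (8), $v_{ij}=-2s_j\rho_{ij}\zeta_i\zeta_j(1+O(\delta))$ at both $\omega$ and $\omega\triangle T$. The two values therefore differ by $O(\delta\mu)$. The same formula at $\omega$, for each $k\in T\cup\{j\}$, gives $\mu\lesssim\max_k|v_{ik}(\omega)|$. Take $\delta$ small enough. □

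### E.5 Counting Isolated Supports

Call a family *negligible* if it has $O(2^NN^{-t-1})$ members. In this subsection $\omega$ is $r$-isolated, and quantities without an argument are evaluated at $\omega$.

*Step 1: Rich supports.* Call $\omega$ *rich* if, for some $d$ with $t\le d<m$, there are at least $N^{d+2-\vartheta}$ crossings $(\omega\triangle T,i,j)$ with $\#T=d$.

Any support $\omega'$ is at distance $d$ from at most $N^{d-t}$ isolated supports. Indeed, if two of the sets $\omega\triangle\omega'$ shared $d-t$ elements, the two isolated supports would be within distance $2t$. By Lemma 4, the number of rich supports is therefore

$$\lesssim\sum_{d=t}^{m-1}\frac{2^NN^{3/2}N^{d-t}}{N^{d+2-\vartheta}}\lesssim2^NN^{-t-1/2+\vartheta}. \tag{11}$$

It remains to show that the non-rich supports form a negligible family.

*Step 2: Almost all indices are tame.* Suppose that at least $\sqrt N$ indices have $|\zeta_k|>B$. They belong to $\omega$. Let $T'$ be a nonempty set of at most $m$ of them, and use primes for quantities at $\omega'=\omega\setminus T'$. The normal equations give
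$$\mathbf z'_{T'}=\mathbf Q'_{T'T'}\mathbf z_{T'},\qquad z_j'=z_j+\mathbf Q'_{jT'}\mathbf z_{T'}\quad(j\notin\omega).$$
Put $\mu=\max_{k\in T'}|z'_k|$. Then $B<\|\mathbf z_{T'}\|\le\kappa\sqrt m\,\mu$, so $\mu>2$.

For $j\notin\omega$ we have $|z_j|<1$. So $|z_j'|\ge\mu$ requires $|\mathbf Q'_{jT'}\mathbf z_{T'}|\ge\mu/2$, which holds for at most $4\kappa^2m$ such indices. Hence $T'$ meets the list of the $\lceil4\kappa^2m\rceil+m$ indices outside $\omega'$ with the largest $|z'_j|$. Lemma 3, with $D\gtrsim N^{m/2}$, shows that these supports are negligible.

Suppose instead that at least $\sqrt N$ indices have $|\zeta_k|<1/B$. They lie outside $\omega$. Inserting a set $T'$ of at most $m$ of them moves the least-squares solution by less than $\kappa\sqrt m/B=\frac12$. The original coefficients exceed 1 in modulus. So $T'$ lies in the list of the $m$ indices of the new support with the smallest coefficients in modulus, and Lemma 3 applies again.

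We may thus assume that at most $2\sqrt N$ indices are not tame.

*Step 3: Many pairs are sensitive.* Call an ordered pair $(i,j)$ of distinct indices *sensitive* if $\{i,j\}$ is quiet and $2t|v_{ij}|\ge|u_i|$. Suppose that $\omega$ is not rich and has at most $N^{2-\eta}$ sensitive pairs.

Say that $i$ is *$T$-steady* if the truth value of $u_i(\omega\triangle T')>0$ is the same for all $T'\subseteq T$. Draw uniformly a set $T$ of size $m$ and an index $i\notin T$. With probability $1-O(N^{-\eta})$, all of the following hold:

- $T\cup\{i\}$ is quiet;
- no pair $(i,j)$ with $j\in T$ is sensitive;
- no $(\omega\triangle T',i,j)$ with $T'\subset T$, $\#T'\ge t$ and $j\in T\setminus T'$ is a crossing.

In that event $i$ is $T$-steady. Indeed, by Lemma 5, up to $t$ flips change $u_i$ by at most $2t\max_{j\in T}|v_{ij}|<|u_i|$. A later change of the truth value would be a crossing.

Since $u_i$ does not depend on coordinate $i$, the same probability bound holds for a random $i\in T$. By Markov's inequality, for at least half of the sets $T$, all elements of $T$ are $T$-steady and only $O(N^{1-\eta})$ indices are not.

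Consider the set of indices $i$ for which exactly one of the statements $u_i(\omega')>0$ and $i\in\omega'$ holds. It is empty at $\omega'=\omega$. For the sets $T$ above and $\omega'=\omega\triangle T'$, it contains $T'$ and has size $O(N^{1-\eta})$. Use it as $\Lambda(\omega')$ when it obeys this size bound, and use the empty list otherwise. Lemma 3 bounds the number of such $\omega$ by $O(2^NN^{-\eta m})$, which is negligible.

If $t=0$, there are no sensitive pairs and the proof is complete. Otherwise, we may assume that there are more than $N^{2-\eta}$ of them.

*Step 4: Increments of both signs occur.* Put $L=\lfloor N^{1-\eta}/2\rfloor$ and $L'=N^{1-2\eta}$. For a tame index $i$, let $\mathcal J_i$ be the set of $j\ne i$ such that $\{i,j\}$ is quiet. It has $N-O(\sqrt N)$ elements. Let $\gamma_i$ be the $L$-th largest of the numbers $|v_{ij}|$ with $j\in\mathcal J_i$.

We claim that, outside a negligible family, every tame $i$ with $\gamma_i>0$ satisfies

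$$\#\{j\in\mathcal J_i:\ \chi v_{ij}\ge\gamma_i/4\}\ge L'\quad\text{for both }\chi=\pm1. \tag{12}$$

Fix $i$, and suppose that (12) fails for $\chi=1$; the other case is symmetric. Then at least $L-L'$ indices of $\mathcal J_i$ have $v_{ij}\le-\gamma_i$. They contain $\gtrsim L^m$ sets $T$ of size $m$ with $T\cup\{i\}$ quiet.

For nonempty $T'\subseteq T$, let $k\in T'$ maximize $|v_{ik}|$, and put $\mu=|v_{ik}|\ge\gamma_i$. Lemma 5 gives
$$v_{ik}(\omega\triangle T')=-v_{ik}(\omega\triangle(T'\setminus\{k\}))\ge\tfrac78\mu .$$
On the other hand, let $j\notin T'\cup\{i\}$ satisfy $v_{ij}<\gamma_i/4$, with $T'\cup\{i,j\}$ quiet. Then
$$v_{ij}(\omega\triangle T')\le v_{ij}+\tfrac18\max\{|v_{ij}|,\mu\}\le\tfrac38\mu .$$
This covers all but $L'+O(\sqrt N)$ indices $j$. So $k$ is among the $\lceil2L'\rceil$ indices with the largest $v_{ij}(\omega\triangle T')$.

Apply Lemma 3, and sum over $i$ and $\chi$. The exceptional family has $O(N2^N(L'/L)^m)=O(2^NN^{1-\eta m})$ members, which proves the claim.

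*Step 5: The remaining supports are rich.* By Step 3, at least $L$ indices $i$ are each the first member of at least $L$ sensitive pairs. They satisfy $0<|u_i|\le2t\gamma_i$. For each of them, choose distinct indices $j_1,\dots,j_{t+p}\in\mathcal J_i$ that form a quiet set together with $i$, in two stages.

First choose $j_1,\dots,j_t$ with $|v_{ij}|\le\gamma_i$. Each has $\gtrsim N$ choices. By Lemma 5, flipping them leaves $u_i$ with modulus at most $4t\gamma_i$. Put $\chi=-1$ if this new value is positive, and $\chi=1$ otherwise.

Then choose $j_{t+1},\dots,j_{t+p}$ with $\chi v_{ij}\ge\gamma_i/4$. By (12), each has $\gtrsim L'$ choices. Let $\Sigma$ be the sum of these $p$ numbers $\chi v_{ij}$. Then $\Sigma\ge p\gamma_i/4$, and $\Sigma$ bounds every $|v_{ij}|$ in the whole sequence. By Lemma 5, the last $p$ flips move $u_i$ in direction $\chi$ by at least
$$\Sigma-p\,\frac\Sigma{2p}\ge\frac{p\gamma_i}8>4t\gamma_i .$$
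Hence $(\omega\triangle\{j_1,\dots,j_d\},i,j_{d+1})$ is a crossing for some $d$ with $t\le d<t+p\le m$.

The number of sequences $(i,j_1,\dots,j_{t+p})$ is
$$\gtrsim LN^t(L')^p\gtrsim N^{1+t+p-(2p+1)\eta}.$$
A crossing at distance $d$ arises from $O(N^{t+p-d-1})$ of them. For some $d$, we therefore obtain $\gtrsim N^{d+2-(2p+1)\eta}$ distinct crossings. Since $\vartheta=(2p+2)\eta$, the support $\omega$ is rich when $N$ is large.

Every $r$-isolated support is thus rich or belongs to a negligible family, and (11) gives the upper bound. □
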